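# Empirical Bayes Regression with Dispersed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes methods, pace regression among them, improve on ordinary least squares (OLS) by learning the distribution of the $k$ effects in an orthogonally decomposed linear model. Their guarantees require most effects to lie close to many others. This paper removes that requirement. Our benchmark is an oracle that knows the true effects and corrects each OLS estimate by the best function of the relative positions of the other estimates within $r$ noise standard deviations. A single estimator matches this oracle to within $o(k)$, uniformly over all of $\mathbb R^k$, whenever $r=o(\log k)$. For no other $r$ is this possible. The minimax regret is $k\exp\{-\Theta((\log k/r)^{2/3})\}$ for $(\log k)^{1/3}\le r=o(\log k)$. The same estimator attains Robbins's benchmark when the effects are concentrated, and the Bayes risk when they come from any stationary point process of finite intensity. Among these processes, OLS is unimprovable exactly for the mixed Poisson ones. For Poisson effects, nonparametric maximum likelihood empirical Bayes is worse than OLS by a constant factor.

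**Keywords:** Linear regression; compound decision problem; empirical Bayes; point process; least squares principle

## 1 Introduction

A linear model with many variables poses many estimation problems at once, and each can inform the others. Pace regression (Wang and Witten, 1999) exploits this by decomposing the model into orthogonal effects, estimating their distribution, and adjusting each OLS estimate accordingly. The underlying principle goes back to Robbins (1951), and it now has a precise theory.

That theory concerns effects that are crowded together. Wang and Witten also asked what happens as the effects disperse. They expected the gain to fade, with isolated effects as the worst case, where nothing is gained and nothing lost. Their larger aim was a procedure that is best in all situations.

This paper shows that dispersed effects have an optimality theory of their own. What can be learned is the distribution of their *local arrangement*. There are four main results.

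1. Without any assumption on the effects, one estimator does essentially as well as the best rule that examines a neighborhood of radius $r$ around each OLS estimate (Theorem 6.1).
2. The unavoidable regret is $k\exp\{-\Theta((\log k/r)^{2/3})\}$ in the range stated above. It is $o(k)$ if and only if $r=o(\log k)$ (Theorem 6.2 and Corollary 6.2.1).
3. Local rules lose nothing when the effects are concentrated (Corollary 6.3.1) or stationary (Theorem 7.1). In the second case, no estimator does asymptotically better, even one that knows the law of the effects.
4. For stationary effects, OLS can be improved by a constant factor unless they are mixed Poisson (Theorem 7.2). For Poisson effects, the standard empirical Bayes method does harm (Theorem 7.3).

Section 2 reviews earlier work, and Section 3 defines the benchmark. Sections 4 and 5 analyze crowded and uncrowded neighborhoods. Section 6 defines two procedures and gives the minimax bounds. Section 7 treats stationary effects, and Section 8 discusses the scope of the results. Three proofs are placed in appendices.

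## 2 Issues in estimating many effects

### 2.1 Linear models and the loss

Let $y=X\beta+\epsilon$, where $X$ is an $n\times k$ matrix of rank $k$ and $\epsilon\sim N(0,\sigma^2I)$ with $\sigma$ known. Choose an orthonormal basis $b_1,\dots,b_k$ of the column space without reference to $y$. Put $Y_j=b_j'y/\sigma$ and $\theta_j=b_j'X\beta/\sigma$. Then

$$Y=\theta+Z,\qquad Z\sim N(0,I_k).$$

We call $\theta_j$ the $j$th *effect*. Its square is the dimensional absolute distance of Wang and Witten. Estimates $\hat\theta$ and $\hat\beta$ correspond one to one, with $\|\hat\theta-\theta\|^2=\|X\hat\beta-X\beta\|^2/\sigma^2$. The risk is $R(\hat\theta,\theta)=E\|\hat\theta-\theta\|^2$, and OLS has risk $k$.

Throughout, $\phi$ is the standard normal density. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.2 Separable and symmetric rules

Robbins's benchmark is the risk of the best *separable* rule $\hat\theta_j=t(Y_j)$, where $t$ is chosen with knowledge of $\theta$. A stronger benchmark is $R_{\rm sym}(\theta)$, the least risk at $\theta$ of any permutation-equivariant rule. The two are close under boundedness conditions (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024).

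Robbins's benchmark is attained by kernel methods (Brown and Greenshtein, 2009), nonparametric maximum likelihood (Jiang and Zhang, 2009) and nonparametric Bayes methods (Ignatiadis and Kankanala, 2026). Sharp regret rates are known for compactly supported priors (Polyanskiy and Wu, 2021; Chen and Wu, 2026). All these results restrict the spread of the effects. Jiang and Zhang, for example, allow a range as large as $k$ divided by a power of $\log k$. Guarantees over all of $\mathbb R^k$ are available for small families of rules, such as soft thresholding (Donoho and Johnstone, 1995).

### 2.3 Dispersed effects

Some restriction is necessary for the classical benchmarks. If $\theta_j=100j\pm1$ with unknown signs, both oracles have almost zero risk, while the minimax risk is proportional to $k$.

Dispersion arises naturally in regression. For orthogonal columns of squared length $n$, we have $\theta_j=\sqrt n\,\beta_j/\sigma$. If the coefficients are spread over a bounded interval, neighboring effects are about $\sqrt n/k$ apart. The effects therefore cease to be crowded once $n$ is of order $k^2$.

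### 2.4 Sliding windows

The closest precedent for our benchmark is universal denoising (Weissman et al., 2005; Sivaramakrishnan and Weissman, 2008). There one competes with the best sliding-window rule on each individual signal, and deduces optimality for stationary signals. We borrow that plan.

Those windows contain a fixed number of coordinates in a known order, and the signal is bounded. Our coordinates have no order. A window lies in the space of *values*, its membership is determined by the noise, and it may hold anything from none to all of the other observations.

### 2.5 Remarks

Three questions follow. What benchmark makes sense for every $\theta$? How closely can it be approached? When does it improve on OLS? We take them in turn.

## 3 Views and contributions

**Definition 3.1** *The view of radius $r$ from observation $i$ is the multiset*

$$V_i=\{Y_j-Y_i:\ j\ne i,\ |Y_j-Y_i|\le r\}.$$

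*A rule of range $r$ has the form $\hat\theta_i=Y_i-g(V_i)$, where $g$ is any measurable function. The least risk at $\theta$ of such a rule is $R_r(\theta)$.*

The optimal $g$ depends on $\theta$. Clearly $R_r$ is nonincreasing in $r$, and $R_{\rm sym}\le R_r\le k$.

**Example 1** *Isolated effects.* Let $\theta$ consist of $k/m$ translates of $\{D,2D,\dots,mD\}$, in arbitrary locations at least $10mD$ apart. Take $r=2mD$. When a view has $m-1$ points, fit the pattern by its mean and the ranks of its members; otherwise make no adjustment. For fixed $m$, the risk per effect tends to $1/m$ as $D\to\infty$. Thus effects can be arbitrarily well isolated and still permit an arbitrarily large improvement factor over OLS.

Let $I$ be uniform on $\{1,\dots,k\}$ and independent of $Z$, and write $V=V_I$. The optimal function is $g^*(V)=E[Z_I\mid V]$, and any other $g$ has risk

$$R_r(\theta)+kE\big(g(V)-g^*(V)\big)^2. \tag{1}$$

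We will use a parameter $L\ge L_0$, where $L_0$ is a large absolute constant, and write $\rho=e^L$. *Clipping* means projection onto $[-L,L]$. If $|g|\le L$ and $G$ is any conditional expectation of $Z_I$, then

$$(g-G)^2\le4L|g-G|+2(|G|-L)_+^2,\qquad E(|G|-L)_+^q\le2/\rho\quad(q=1,2). \tag{2}$$

The first inequality follows by clipping $G$, and the second from Jensen's inequality and the normal tail bound. It therefore suffices to approximate $g^*$ in mean absolute error.

**Definition 3.2** *The contribution of an adjustment vector $g$ is*

$$\mathcal C(g,Z)=\|Z\|^2-\|Z-g\|^2=2\langle g,Z\rangle-\|g\|^2.$$

This is Wang and Witten's notion, with OLS as the baseline in place of the null model. We choose among adjustments using the noise-splitting device behind the little bootstrap (Breiman, 1992) and the coupled bootstrap (Oliveira et al., 2021).

**Lemma 1** *Let $Y=\theta+Z$ have dimension $d$. Let $g^1,\dots,g^M:\mathbb R^d\to[-B,B]^d$ be measurable, with $B\ge1$ and $M\ge2$. For $0<\varepsilon\le1/2$, draw an independent $U\sim N(0,I_d)$, put $Y'=Y+\varepsilon U$, and let $\hat s$ maximize*

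$$2(\varepsilon+\varepsilon^{-1})\langle g^s(Y'),U\rangle-\|g^s(Y')\|^2. \tag{3}$$

*Then*

$$E\,\mathcal C(g^{\hat s}(Y'),Z)\ge E\max_s\mathcal C(g^s(Y),Z)-CB^2\Big(d\min\{1,\varepsilon^2\sqrt d\}+d\varepsilon+\varepsilon^{-1}\sqrt{d\log M}\Big).$$

*Proof.* The vectors $Z'=Z+\varepsilon U$ and $Z''=Z-U/\varepsilon$ are independent, and (3) equals

$$\mathcal C(g^s(Y'),Z')-2\langle g^s(Y'),Z''\rangle.$$

Given $Y'$, each of these inner products is centered normal with variance at most $2dB^2/\varepsilon^2$. Hence, in expectation, $\mathcal C(g^{\hat s}(Y'),Z')$ is within $CB\varepsilon^{-1}\sqrt{d\log M}$ of $F(Z')$, where $F(z)=\max_s\mathcal C(g^s(\theta+z),z)$. Replacing $Z'$ by $Z$ in the second argument costs at most $2Bd\varepsilon$.

Both $F(Z)$ and $F(Z')$ have root mean square at most $CB^2d$. The $\chi^2$ divergence of the law of $Z'$ from that of $Z$ is $(1-\varepsilon^4)^{-d/2}-1$, which is at most $Cd\varepsilon^4$ when $d\varepsilon^4\le1$. By the Cauchy–Schwarz inequality, $|EF(Z')-EF(Z)|\le CB^2d\min\{1,\varepsilon^2\sqrt d\}$. □

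It remains to find a small library of rules that contains an approximation to $g^*$ for every $\theta$.

## 4 Crowded views

Put $\lambda(y)=\sum_j\phi(y-\theta_j)$, so that $Y_I$ has density $\lambda/k$. Let $O_j$ be the multiset $\{Y_l:l\ne j\}$, and define

$$z(y)=E[Z_I\mid Y_I=y],\qquad z^*=E[Z_I\mid Y_I,O_I],\qquad H(y)=E[e^{2|Z_I|}\mid Y_I=y].$$

The best separable rule subtracts $z(Y_I)$, and the best permutation-equivariant rule subtracts $z^*$. Note that $EH(Y_I)\le C$. The two rules nearly agree wherever $\lambda$ is large, whatever the effects do elsewhere.

**Theorem 4.1** *If $\lambda(y)\ge1$, then*

$$E\big[\,|z^*-z(y)|\ \big|\ Y_I=y\big]\le4H(y)\lambda(y)^{-1/3}.$$

*Proof.* Suppress the argument $y$. Write $\phi_j=\phi(y-\theta_j)$ and $\xi_j=y-\theta_j-z$. Then

$$\sum_j\phi_j\xi_j=0,\qquad\sum_j\phi_j\xi_j^2\le\sum_j\phi_j(y-\theta_j)^2\le\lambda H.$$

We must bound $\lambda^{-1}\sum_j\phi_j\xi_jEu(O_j)$ for every function $u$ with $|u|\le1$.

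Let $h=\lambda^{-1/3}$, $S=\{j:|Y_j-y|\le h/2\}$ and $q_j=P(j\in S)$. By symmetry of the interval, $q_j\ge h\phi_j/2$. Put $u_j=E[u(O_j)\mid S]$. Since $Y_j$ is independent of $O_j$,

$$\sum_j\phi_j\xi_jEu(O_j)=E\sum_{j\in S}\frac{\phi_j\xi_j}{q_j}u_j. \tag{4}$$

Given $S$, the observations are independent. The laws of those in $S$ belong to an exponential family with natural parameter $\theta_j$ on an interval of length $h$. The derivative of this density in its parameter has $L^1$ norm at most $h$. For $j,l\in S$, the multisets $O_j$ and $O_l$ differ only in that one contains $Y_l$ and the other $Y_j$. Hence $|u_j-u_l|\le h|\theta_j-\theta_l|$.

Choose $l\in S$ with $\theta_l$ nearest to $y$. Then $|u_j-u_l|\le2h|y-\theta_j|$, so (4) is at most

$$E\Big|\sum_{j\in S}\frac{\phi_j\xi_j}{q_j}\Big|+2h\sum_j\phi_j|\xi_j||y-\theta_j|.$$

The first sum has mean zero and variance at most $\sum_j\phi_j^2\xi_j^2/q_j\le2\lambda H/h$. The second term is at most $2h\lambda H$. Dividing by $\lambda$ completes the proof. □

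Now let $h=\rho^{-1/5}$ and $r\ge1$. Let $N_-$ and $N_+$ count the points of a view in $[-h,0)$ and $(0,h]$. Call the view *crowded* if $N_-+N_+\ge4\rho h$. On crowded views, define $\kappa$ by clipping

$$\frac{2(N_--N_+)}{h(N_-+N_+)}.$$

**Theorem 4.2** *For every $k$ and $\theta$,*

1. $E[\,|\kappa(V)-z^*|;\ V\text{ crowded}\,]\le CL\rho^{-1/20}$;
2. $P(V\text{ uncrowded},\ \lambda(Y_I)>4\rho)\le C\rho^{-1/10}$.

*Proof.* Condition on $I$ and on $Y_I=y$. Except with probability $C\rho^{-1/10}$, we have $|z(y)|\le H(y)\le h^{-1/2}$. Adding an independent copy of the omitted observation changes each count by at most one. The counts are then sums of independent Bernoulli variables, with means

$$\int_0^h\lambda(y\pm t)\,dt=\lambda\int_0^hE[e^{\mp tZ_I-t^2/2}\mid Y_I=y]\,dt=\lambda h\big(1\mp hz/2+O(h^{3/2})\big).$$

If $\lambda<\rho$, the total mean is at most $3\rho h$. By Chebyshev's inequality, the view is crowded with probability at most $C/(\rho h)$.

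If $\lambda\ge\rho$, both counts are within $\lambda h^{5/2}$ of their means, except with probability $C/(\lambda h^4)\le C\rho^{-1/5}$. Since $\lambda h^{5/2}\ge1$, this gives $N_\pm=\lambda h(1\mp hz/2+O(h^{3/2}))$. The unclipped ratio is then $z+O(\rho^{-1/10})$, and the view is crowded if $\lambda>4\rho$. This proves part 2.

For part 1, the exceptional events contribute at most $CL\rho^{-1/20}$ by the Cauchy–Schwarz inequality. Outside them, a crowded view has $\lambda\ge\rho$ and

$$|\kappa-z^*|\le C\rho^{-1/10}+(|z|-L)_++|z-z^*|.$$

Apply (2) and Theorem 4.1. □

## 5 Uncrowded views

In this section, the next, and Appendix A, $k$ exceeds an absolute constant and

$$(\log k)^{1/3}\le r\le\log k,\qquad\Psi=(\log k/r)^{2/3}. \tag{5}$$

Uniformly in this range, $\Psi=o(r^2)$ and $\Psi=o(\log k)$. In this section we assume $L_0\le L\le c_0\Psi$, where $c_0$ is a small absolute constant.

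### 5.1 Templates

Let $d=\lfloor2r\rho^2\rfloor$. A *template* is a pair $(\tau,\zeta)$, where $\tau$ is a multiset of at most $d$ points of $k^{-1}\mathbb Z\cap[-2r,2r]$ and $\zeta\in k^{-1}\mathbb Z\cap[-L,L]$. It represents a guess at the nearby effects and at the observation's own noise.

Add independent standard normal noise to the points of $\tau$, and keep those that land in $[-r,r]$. Call the resulting law $P_\tau$. Its density with respect to the unit-rate Poisson law is

$$p_\tau(\{y_1,\dots,y_q\})=e^{2r}\sum\ \prod_{a=1}^q\phi(y_a-t_a)\prod_{t\text{ unused}}P(|t+Z_1|>r), \tag{6}$$

where the sum is over assignments of distinct members $t_1,\dots,t_q$ of $\tau$.

There are very many templates, but the noise leaves few of them distinguishable. The next lemma shows this by replacing a Gaussian convolution with a lattice sum, a device familiar from lattice sampling (Peikert, 2010).

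**Lemma 2** $\displaystyle\int\max_\tau p_\tau\le\exp(CrL^{3/2})$.

*Proof.* Let $a=L^{-1/2}$, and let $\psi$ be the $N(0,1/2)$ density. By Poisson summation, every normal density $f$ of variance at least $1/4$ satisfies

$$\Big|a\sum_{x\in a\mathbb Z}f(x)-1\Big|\le2\sum_{l\ge1}e^{-\pi^2l^2L/2}\le\rho^{-3}.$$

As a function of $x$, the product $\psi(x-t)\psi(y-x)$ is $\phi(y-t)$ times a normal density of variance $1/4$. Therefore

$$\phi(y-t)\le(1-\rho^{-3})^{-1}\sum_{x\in a\mathbb Z}a\psi(x-t)\psi(y-x).$$

Let $|t|\le2r$. For $|x|>3r$, bound $\psi(x-t)$ by $\psi(|x|-2r)$. These terms then sum to a function of $y$ that does not depend on $t$ and has integral at most $Ce^{-r^2}$. We obtain fixed probability densities $\psi_1,\dots,\psi_m$, with $r\le m\le8r\sqrt L$, such that

$$\phi(\cdot-t)\le\sum_{l=1}^mc_l(t)\psi_l,\qquad c_l(t)\ge0,\qquad\sum_lc_l(t)\le1+\rho^{-2}.$$

For a count vector $\nu$, let $Q_\nu$ be the law obtained by drawing $\nu_l$ points from each $\psi_l$ and keeping those in $[-r,r]$. Multiply the last inequality over $t\in\tau$ and forget the labels. This bounds $P_\tau$ by $(1+\rho^{-2})^d\le e^{2r}$ times a mixture of the $Q_\nu$ with $\sum_l\nu_l\le d$. Hence $P_\tau\le e^{2r}\sum_\nu Q_\nu$ for every $\tau$. The number of count vectors is

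$$\binom{d+m}{m}\le\big(e(1+2\rho^2)\big)^m\le\exp(CrL^{3/2}).\qquad\square$$

Since $rL^{3/2}\le c_0^{3/2}\log k$, we can fix $c_0$ so that the integral is at most $k^{1/40}$.

### 5.2 Approximating the oracle

Let $K=\lceil k^{1/10}\rceil$. A list of $K$ templates defines a *template rule*. It equals $\kappa$ on crowded views, and on the others it equals

$$g(v)=\frac{\sum_{a=1}^K\zeta_ap_{\tau_a}(v)}{\sum_{a=1}^Kp_{\tau_a}(v)},\qquad\text{with }0/0=0. \tag{7}$$

**Theorem 5.1** *For every $\theta$, some template rule satisfies $E|g(V)-g^*(V)|\le CL\rho^{-1/20}$. Its risk is at most $R_r(\theta)+Ck\rho^{-1/30}$.*

*Proof.* The second assertion follows from the first by (1) and (2). Since $g^*=E[z^*\mid V]$, Theorem 4.2 and Jensen's inequality handle crowded views.

*Most uncrowded views come from light locations.* Call $y$ *light* if, for every $t\ge1$, at most $\rho^2t$ effects lie within distance $t$ of it. By Vitali's covering lemma, the other locations have Lebesgue measure at most $10k/\rho^2$. The probability that $Y_I$ is not light and $\lambda(Y_I)\le4\rho$ is thus at most $40/\rho$. With Theorem 4.2, this gives

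$$P(V\text{ uncrowded},\ Y_I\text{ not light})\le C\rho^{-1/10}. \tag{8}$$

*Light locations give templates.* On the event $A$ that $Y_I$ is light, form $\tau$ from the numbers $\theta_j-Y_I$, $j\ne I$, that lie in $[-2r,2r]$. Form $\zeta$ by clipping $Z_I$. Round all these numbers toward zero on the grid $k^{-1}\mathbb Z$. Given $(I,Y_I)$, the total variation distance between the law of $V$ and $P_\tau$ is at most

$$\frac dk+\sum_{j:\,|\theta_j-Y_I|>2r}e^{-(\theta_j-Y_I)^2/8}\le\frac dk+C\rho^2re^{-r^2/2}\le\frac1\rho. \tag{9}$$

Let $\mu$ be the law of $V$, and put $p=E[p_\tau;A]$ and $q=E[\zeta p_\tau;A]$. Identify densities with measures, and let $\|\cdot\|$ denote the variation norm on uncrowded views. The measure $g^*\mu$ is $E[Z_I;V\in\cdot\,]$. So (2), (8) and (9) give

$$\|\mu-p\|\le C\rho^{-1/10},\qquad\|g^*\mu-q\|\le C\rho^{-1/20}.$$

*A short list suffices.* We use Maurey's sampling argument (Pisier, 1981). Draw $K$ independent templates from the law of $(\tau,\zeta)$ given $A$, or arbitrarily if $P(A)=0$. Put

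$$p_K=\frac{P(A)}K\sum_ap_{\tau_a},\qquad q_K=\frac{P(A)}K\sum_a\zeta_ap_{\tau_a}.$$

These are unbiased for $p$ and $q$. Bounding their pointwise standard deviations and applying Lemma 2 shows that some list satisfies

$$L\|p_K-p\|+\|q_K-q\|\le2Lk^{1/40}K^{-1/2}\le2L/\rho.$$

Since $gp_K=q_K$ on uncrowded views,

$$E[\,|g-g^*|;\ V\text{ uncrowded}\,]=\|g\mu-g^*\mu\|\le L\|\mu-p_K\|+\|q_K-g^*\mu\|\le CL\rho^{-1/20}.\qquad\square$$

## 6 Modeling with arbitrary effects

**Procedure 1.** *Form a library containing the zero adjustment. For every integer $r$ satisfying (5) with $c_0\Psi\ge L_0$, add all template rules with $L=c_0\Psi$. Select a rule $g$ by (3) with $\varepsilon=k^{-3/8}$. Output $Y_i-g(V_i')$, where the views $V_i'$ are computed from $Y'$.*

Averaging the output over $U$ removes the randomization without increasing the risk.

**Theorem 6.1** *For every $\theta\in\mathbb R^k$ and every $r$ satisfying (5), Procedure 1 has*

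$$R(\hat\theta,\theta)\le R_r(\theta)+Ck\exp\{-c(\log k/r)^{2/3}\}.$$

*Proof.* For each $r$ there are at most $(4rk+2)^d(2Lk+1)$ templates, and $d=k^{o(1)}$. The size $M$ of the library thus satisfies $\log M\le k^{1/10+o(1)}\le k^{1/8}$. All adjustments are bounded by $\log k$. By Lemma 1, the risk exceeds that of the best rule in the library by at most $Ck^{15/16}\log^2k$, which is at most $Cke^{-\Psi}$.

If $\lceil r\rceil$ is represented in the library, apply Theorem 5.1 and $R_{\lceil r\rceil}\le R_r$. Otherwise $\Psi$ is bounded by an absolute constant, and the zero adjustment suffices. □

Only the constants in this bound can be improved.

**Theorem 6.2** *For every $r$ satisfying (5) and every estimator $\delta$,*

$$\sup_{\theta\in\mathbb R^k}\{R(\delta,\theta)-R_r(\theta)\}\ge k\exp\{-C(\log k/r)^{2/3}\}.$$

*Proof.* See Appendix A.

The two bounds have a common explanation. A window of radius $r$ with $e^L$ effects per unit length can convey on the order of $rL^{3/2}$ nats through the noise. When this is well below $\log k$, views recur and their meaning can be learned. When it is well above $\log k$, a view can identify its own location, and the oracle can look up the nearby effects.

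**Corollary 6.2.1** *For a sequence of radii $r_k$, there are estimators with $R(\hat\theta,\theta)\le R_{r_k}(\theta)+o(k)$ uniformly over $\mathbb R^k$ if and only if $r_k=o(\log k)$.*

*Proof.* Use Theorems 6.1 and 6.2, together with the monotonicity of $R_r$ for radii outside (5). □

Procedure 1 involves an exhaustive search. A clustering version is much cheaper.

**Procedure 2.** *Take $r=\lceil\sqrt{\log k}\,\rceil$, $\rho=(\log k)^{1/8}$ and $\varepsilon=k^{-3/8}$, and compute the views of $Y'$. Use $\kappa$ on crowded views, and zero on uncrowded views with more than $d$ points. Round the points of the remaining views toward zero on a grid of mesh $1/(rd\rho)$, and group together identical rounded views. Within each group, use the element of $k^{-1}\mathbb Z\cap[-L,L]$ nearest to the group's average of $(\varepsilon+\varepsilon^{-1})U_i$. Subtract these adjustments from $Y$.*

**Theorem 6.3** *Procedure 2 takes $k(\log k)^{O(1)}$ arithmetic operations. For every $\theta$, its risk is at most $R_{\sqrt{\log k}}(\theta)+Ck(\log k)^{-c}$.*

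*Proof.* Sorting gives the counts and the groups, and $d=O((\log k)^{3/4})$. The procedure maximizes (3) over all assignments of grid values to rounded views, because that criterion separates over groups. There are at most $(2r^2d\rho+2)^d=k^{o(1)}$ rounded views, so Lemma 1 applies as before.

Each normal density in (6) has logarithmic derivative at most $3r$ in absolute value. Rounding a view therefore multiplies every $p_\tau$ by a factor between $e^{-3/\rho}$ and $e^{3/\rho}$, and changes (7) by at most $CL/\rho$. So some assignment of grid values satisfies the conclusions of Theorem 5.1. □

For small $k$, let both procedures return $Y$. The remaining results hold for either one. They use only that, for each fixed $r$, the risk is at most $R_r(\theta)+o(k)$ uniformly in $\theta$. The first recovers the classical conclusion with no restriction on the range of the effects.

**Corollary 6.3.1** *Suppose that all but $o(k)$ effects can be covered by $o(k)$ unit intervals. Then $R(\hat\theta,\theta)\le R_{\rm sym}(\theta)+o(k)$.*

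*Proof.* Fix $\rho$ and $D$. Enlarging each interval by $D$ on both sides gives a set of length $o(k)$, so

$$P(\lambda(Y_I)\le4\rho)\le P(|Z_1|>D)+o(1).$$

Since $D$ is arbitrary, the left side tends to zero. Let $g$ equal $\kappa$ on crowded views and zero elsewhere. This rule has range 1. By Theorem 4.2, (2) and $E(z^*)^4\le3$,

$$E(g-z^*)^2\le C\rho^{-1/30}+o(1).$$

Its risk is $R_{\rm sym}+kE(g-z^*)^2$. Letting $\rho\to\infty$ gives $R_1\le R_{\rm sym}+o(k)$. □

## 7 When least squares can be improved

We now compare our procedures with all estimators, local or not.

Let $\Xi$ be a stationary point process on the line with intensity $0<\iota<\infty$. Repeated points are allowed, and ergodicity is not assumed. The effects are the points of $\Xi$ in $[0,T]$, listed in random order. Let $\mathcal B_T$ be the Bayes risk of a statistician who knows $T$ and the law of $\Xi$.

Adding noise to every point of $\Xi$ gives a stationary process of observations $Y_i$ with marks $Z_i$. Let $V_i^\infty$ be the view of infinite radius. The Palm distribution of this process is the law of a pair $(Z_0,V^\infty)$, with $Z_0$ standard normal, that satisfies the refined Campbell formula (Last and Penrose, 2017):

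$$E\sum_iF(Y_i,Z_i,V_i^\infty)=\iota\int EF(y,Z_0,V^\infty)\,dy \tag{10}$$

for nonnegative or integrable $F$. Define

$$J(\Xi)=E\big(E[Z_0\mid V^\infty]^2\big).$$

**Theorem 7.1** *For every such process,*

$$\lim_{T\to\infty}\frac{E\|\hat\theta-\theta\|^2}{\iota T}=\lim_{T\to\infty}\frac{\mathcal B_T}{\iota T}=1-J(\Xi).$$

*Proof.* See Appendix B.

OLS has risk $\iota T$. So $J$ is the largest fraction of its risk that can be removed, and our procedures remove it without knowing the law of $\Xi$.

A process is *mixed Poisson* if, given a random variable $\Lambda\ge0$, it is Poisson with constant rate $\Lambda$. The middle step of the next proof is a form of the integration-by-parts characterization of these processes (Albeverio et al., 1998).

**Theorem 7.2** *$J(\Xi)=0$ if and only if $\Xi$ is mixed Poisson.*

*Proof.* Suppose $\Xi$ is mixed Poisson. Given $\Lambda$, the pairs $(\theta_i,Z_i)$ form a Poisson process with intensity $\Lambda\,d\theta\,\phi(z)\,dz$. The map $(\theta,z)\mapsto(\theta+z,z)$ preserves this intensity. The marks are therefore independent of the observations, and $J=0$.

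Conversely, suppose $J=0$. Let $v:\mathbb R\to[0,1]$ be measurable with compact support, and put $F_i=\prod_{j\ne i}(1-v(Y_j))$. For smooth compactly supported $u$,

$$0=E\sum_iZ_iu(Y_i)F_i=E\sum_iu'(Y_i)F_i.$$

The first equality follows from (10). The second is Gaussian integration by parts given $\Xi$, since $F_i$ does not involve $Z_i$. Thus the measure $A\mapsto E\sum_i1\{Y_i\in A\}F_i$ is a multiple of Lebesgue measure.

It follows that $G(v)=E\prod_j(1-v(Y_j))$ has zero derivative along any segment joining two such functions with the same integral. Replace $v$ by $T^{-1}(\int v)1_{[0,T]}$ and let $T\to\infty$. The ergodic theorem gives

$$G(v)=E\exp\Big(-\Lambda\int v\Big),$$

where $\Lambda$ is the asymptotic density of the observations. Hence, given $\Lambda$, the observations are Poisson with rate $\Lambda$.

The numbers of effects and of observations in $[0,T]$ differ by $O(1)$ in mean absolute value. So $\Lambda$ is also the asymptotic density of $\Xi$, and conditioning on it leaves the noise unchanged. Given $\Lambda$, the $q$th factorial moment measure $\alpha_q$ of $\Xi$ therefore satisfies

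$$\alpha_q*\phi^{\otimes q}=\Lambda^q\,{\rm Leb}.$$

This identity bounds $\alpha_q$ uniformly on unit cubes, so $\alpha_q$ is tempered. The Fourier transform of $\phi$ has no zeros, and hence $\alpha_q=\Lambda^q\,{\rm Leb}$. A Poisson process is determined by its factorial moment measures. □

For Poisson effects, any appreciable adjustment of OLS must increase the risk. The estimator of Jiang and Zhang (2009) makes such an adjustment.

**Theorem 7.3** *Let $\delta_i$ be the posterior mean of $\theta_i$ under the nonparametric maximum likelihood estimate of the mixing distribution. If $\Xi$ is Poisson with rate $\iota$, then*

$$\liminf_{T\to\infty}\frac{E\|\delta-\theta\|^2}{\iota T}>1.$$

*Proof.* See Appendix C.

## 8 Discussion

### 8.1 The worst case for empirical Bayes

Wang and Witten's picture of dispersion needs two amendments. First, isolation does not rule out improvement, as Example 1 shows. Among stationary effects of positive intensity, only mixed Poisson randomness does. Second, fitting a mixing distribution can lose to OLS, because the fit treats chance near-coincidences as clusters. Theorem 7.3 proves this for maximum likelihood. We have not analyzed their minimum distance estimator.

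### 8.2 Limitations

The design is arbitrary apart from having full rank, but the variance must be known and the basis fixed before the response is seen. A basis obtained by backward elimination is not covered.

The constants in the exponents of Theorems 6.1 and 6.2 do not match. The fast procedure has a smaller range and a slower rate than the optimal one. The tuning constants were chosen to shorten the proofs, and we make no claim about performance for moderate $k$.

## 9 Conclusions

Learning from the ensemble of effects does not require that they be concentrated. Their local arrangement can be exploited, uniformly over all coefficient vectors, out to any radius $o(\log k)$ and no further. One procedure thereby attains both the classical compound benchmark and the Bayes risk of every stationary arrangement of finite intensity. Among these arrangements, least squares is asymptotically optimal exactly for the mixed Poisson ones.

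## A Proof of Theorem 6.2

We arrange the effects in widely separated *islands*. Each has a dense *tag* that identifies it and a sparse *payload* that only the oracle knows.

**The islands.** Put

$$L=16\Psi,\qquad a=L^{-1/2},\qquad m=\lfloor r\sqrt L/8\rfloor,\qquad Q=\lceil e^L\rceil.$$

Then $mL\ge4\log k$. A greedy choice gives at least $(Q/4)^{m/2}$ words $w\in\{0,\dots,Q-1\}^m$ at mutual Hamming distance at least $m/2$. The pair $(\sum_lw_l,\sum_llw_l)$ takes at most $m^3Q^2$ values. So at least

$$(Q/4)^{m/2}/(m^3Q^2)\ge e^{mL/4}\ge k$$

of these words share the same pair. Keep $k$ of them.

The tag for $w$ has $Nw_l$ points at $-la$, for $l=1,\dots,m$. Here $N=\lceil e^{C_1L}\rceil$, with $C_1$ a large absolute constant.

The payload has $2p$ points, at $r/8+jD+s_j$ for $j=1,\dots,2p$. Here $D$ is a large absolute constant and $p=\lfloor r/(32D)\rfloor$. The $s_{2j-1}$ are independent random signs, and $s_{2j}=-s_{2j-1}$.

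All islands lie in $[-r/8,r/4]$. They have a common mean $\bar\vartheta$ and a common size

$$d\le2NmQ\le re^{CL}.$$

Let $\vartheta\in\mathbb R^d$ list an island's points in uniformly random order. If a translate of it is observed, the recentered data are

$$\tilde Y_i=Y_i-\bar Y+\bar\vartheta=\vartheta_i+Z_i-\bar Z.$$

Let $\mathcal E$ be the event that $|Z_i|<r/16$ throughout the island. Since $\log d=o(r^2)$, we have $P(\mathcal E^c)\le e^{-cr^2}$. On $\mathcal E$, every member sees the whole island, and the payload gives its $2p$ largest observations.

**Lemma 3** *The word can be recovered from the multiset $\{\tilde Y_i\}$ with error probability at most $k^{-3}$.*

*Proof.* Let $\lambda_w=\sum_lw_l\phi(\cdot+la)$. For two of the words put $f=\lambda_w-\lambda_{w'}$. Plancherel's identity, restricted to frequencies in $[-\pi/a,\pi/a]$, gives

$$\|f\|_2^2\ge a^{-1}e^{-\pi^2/a^2}\|w-w'\|^2\ge\tfrac12me^{-\pi^2L}.$$

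Also $\|f\|_\infty+\|f'\|_\infty\le CQ\sqrt L$.

Compare $\sum_if(\tilde Y_i)$ with the midpoint of $N\int f\lambda_w$ and $N\int f\lambda_{w'}$. These two numbers differ by $N\|f\|_2^2$. Under $w$, the mean of $\sum_if(\vartheta_i+Z_i)$ is within $2p\|f\|_\infty$ of the first. For large $C_1$, an error therefore requires $\sum_if(\tilde Y_i)$ to deviate from that mean by at least $Nme^{-\pi^2L}/8$.

The sum $\sum_if(\vartheta_i+Z_i)$ is $\sqrt d\,\|f'\|_\infty$-Lipschitz in $Z$. Recentering changes it by at most $d\|f'\|_\infty|\bar Z|$, which has a normal tail on the same scale. By Gaussian concentration, the error probability is at most

$$4\exp\Big(-\frac{cNme^{-2\pi^2L}}{Q^3L}\Big)\le e^{-mL}\le k^{-4}$$

for large $C_1$. Choose the word that wins all its comparisons, if there is one. □

For a fixed word, define

$$\mu_0=E[\vartheta\mid\tilde Y],\qquad\mu_1=E[\vartheta\mid\tilde Y,s],\qquad e_j=E\|\vartheta-\mu_j\|^2.$$

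**Lemma 4** $e_0-e_1\ge cr$.

*Proof.* Let $\mathcal T$ index the $2p$ largest entries of $\tilde Y$. Because $\mathcal T$ is determined by $\tilde Y$,

$$e_0-e_1=E\|\mu_1-\mu_0\|^2\ge E\sum_{i\in\mathcal T}(\vartheta_i-\mu_{0i})^2-E\sum_{i\in\mathcal T}(\vartheta_i-\mu_{1i})^2.$$

For any estimate with entries in $[-r/8,r/4]$, replacing $\mathcal T$ by the payload indices changes such an expected sum by at most $r^3P(\mathcal E^c)=o(1)$.

Let $c_*>0$ be the Bayes risk for estimating a random sign observed twice in independent standard normal noise. Even with the ordering and $\vartheta+Z$ revealed, each payload point has risk $c_*$. The first term is thus at least $2pc_*-o(1)$.

In the second term, $\mu_1$ does at least as well as rounding $\tilde Y_i$ to the nearest true payload position. For a payload point, the rounding error is zero if $|Z_i-\bar Z|<D/2-1$, and it is always at most $2|Z_i-\bar Z|$. For large $D$, the second term is therefore at most

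$$8pE[Z_1^2;\,|Z_1|\ge D/2-1]+o(1)\le pc_*+o(1).\qquad\square$$

**The prior.** Use $\lfloor k/d\rfloor$ islands with distinct fixed words and independent signs and orderings. The effects in an island are $\vartheta_i-\bar\vartheta+S$, with an independent shift $S\sim N(0,A^2)$. Each leftover effect is independently $N(0,A^2)$. We let $A\to\infty$ with $k$ fixed.

In an island, $(S,\bar Y)$ is independent of $(\vartheta,\tilde Y)$. Its Bayes risk is thus $e_0+dA^2/(1+dA^2)$, which tends to $e_0+1$. Each leftover effect has limiting Bayes risk 1.

**The oracle.** Given $\theta$, consider the following rule. If a view has $d-1$ points, treat these and the observation itself as an island, and decode its word. Using the true signs belonging to that word, output $\bar Y-\bar\vartheta+\mu_{1i}$. In every other case, including failure to decode a word in use, make no adjustment.

The function $\mu_1$ is permutation-equivariant, so the adjustment $\tilde Y_i-\mu_{1i}$ depends only on the view. It is bounded by $2r$. As $A\to\infty$, the probability that any view mixes different islands or leftovers tends to zero.

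When $\mathcal E$ holds and decoding succeeds, the rule agrees with an estimator of risk $e_1+1$ on that island. By the Cauchy–Schwarz inequality, failures add at most $Ckr^2(e^{-cr^2}+k^{-3})^{1/2}$ to the total risk. Averaging over the prior and using Lemma 4,

$$\sup_\theta\{R(\delta,\theta)-R_r(\theta)\}\ge cr\lfloor k/d\rfloor-Ckr^2(e^{-cr^2}+k^{-3})^{1/2}.$$

The first term is at least $ke^{-C\Psi}$. The second is negligible beside it, because $\Psi=o(r^2)$ and $\Psi=o(\log k)$. □

## B Proof of Theorem 7.1

Put $\ell=\log T$. Call an observation *doubtful* if it lies within $\ell$ of $0$ or $T$. Let $F_T$ be the event that every other observation lies in $[0,T]$ exactly when its effect does. By (10), the expected number of violations is at most $4\iota\int_\ell^\infty P(|Z_0|>t)\,dt$. So $P(F_T)\to1$.

Sum $1+|Z_i|$ over the points whose effects, or whose observations, lie in $[-T,2T]$, and divide by $T$. These quantities are uniformly integrable, being bounded by multiples of averages of identically distributed integrable variables. For the bounded adjustments used below, events of vanishing probability therefore change expected contributions by $o(T)$.

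**Our procedures attain $1-J$.** Fix $r$ and $B$. Let $g$ be the conditional expectation of $Z_0$ given the part of $V^\infty$ in $[-r,r]$, projected onto $[-B,B]$.

On $F_T$, the observations in $(\ell+r,T-\ell-r)$, and their views of radius $r$, are the same in the finite and infinite configurations. The other observations contribute $O(\ell)$ in expectation. By (10), this rule has risk $\iota TE(Z_0-g)^2+o(T)$ in the finite problem.

For every $\eta>0$, Section 6 bounds the additional risk of our procedures by $\eta k$ plus a constant depending only on $\eta$ and $r$. Also $Ek=\iota T$. By martingale convergence, $E(Z_0-g)^2\to1-J$ as $r,B\to\infty$. Hence

$$\limsup_{T\to\infty}E\|\hat\theta-\theta\|^2/(\iota T)\le1-J.$$

**No estimator does better.** The finite problem reveals which doubtful observations came from $[0,T]$. We must show that this information is worth only $o(T)$. The argument weighs a small boundary term against fluctuations of order $\sqrt T$, in the spirit of Aizenman and Wehr (1990).

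The Bayes adjustment for the finite problem is permutation-equivariant and has expected contribution $\iota T-\mathcal B_T$. Define it to be zero for sample sizes of probability zero. Projecting its entries onto $[-B,B]$ loses at most $\iota T\beta_B$, where $\beta_B=E(|Z_0|-B)_+^2$.

Consider the larger sample formed by the $d$ effects in $[-T,2T]$, and let $b=\lceil T^{1/4}\rceil$. For each $s\in\{0,1\}^b$, define an adjustment $g^s$ as follows. If more than $b$ observations are doubtful, it is zero. Otherwise:

1. Use the bits of $s$ to accept or reject the doubtful observations in increasing order.
2. Accept all observations in $(\ell,T-\ell)$, and reject the remainder.
3. Apply the projected Bayes adjustment to the accepted sample, and zero to the rest.

The expected number of doubtful observations is $O(\ell)$. With probability tending to one, some $s$ therefore accepts exactly the observations whose effects lie in $[0,T]$. Thus

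$$E\max_s\mathcal C(g^s(Y),Z)\ge\iota T-\mathcal B_T-\iota T\beta_B-o(T). \tag{11}$$

Apply Lemma 1 given $\Xi$, with $M=2^b$ and $\varepsilon=T^{-5/16}$, breaking ties lexicographically. Its error has expectation $o(T)$, because $d/T$ is uniformly integrable. Then set the adjustment to zero whenever $Y_i\notin[0,T]$. This affects only points with $Y_i'\in[-\ell,T+\ell]$, and costs $O(\ell)$ in expectation. The resulting adjustment still has expected contribution at least the right side of (11).

This recipe uses only the unlabeled pairs $(Y_i,U_i)$ with $Y_i'\in[-\ell,T+\ell]$. It can be run on the infinite configuration, and gives the same result with probability tending to one. Averaging over $U$ cannot decrease the expected contribution. It yields an adjustment of the form $g(Y_i,V_i^\infty)$ that vanishes for $Y_i\notin[0,T]$. By (10), its expected contribution is

$$\iota\int_0^TE\big[2Z_0\,g(y,V^\infty)-g(y,V^\infty)^2\big]\,dy\le\iota TJ.$$

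Therefore $\liminf\mathcal B_T/(\iota T)\ge1-J-\beta_B$. Let $B\to\infty$. Since $\mathcal B_T\le E\|\hat\theta-\theta\|^2$, both limits equal $1-J$. □

## C Proof of Theorem 7.3

Let $\delta^{B}$ be the Bayes estimator. Theorems 7.1 and 7.2 give $E\|\delta^{B}-Y\|^2=\iota T-\mathcal B_T=o(T)$. The risk of $\delta$ is $\mathcal B_T+E\|\delta-\delta^{B}\|^2$. So it suffices to show that $\liminf E\|\delta-Y\|^2/T>0$.

Scale the maximum likelihood estimate $\hat G$ to have mass $k$, and put $\hat\lambda=\hat G*\phi$. Its gradient characterization (Lindsay, 1995) states that

$$\sum_i\frac{\phi(Y_i-t)}{\hat\lambda(Y_i)}\le1\quad\text{for all }t,\text{ with equality on the support of }\hat G. \tag{12}$$

In particular, $\hat\lambda(Y_i)\ge\phi(0)$.

Call two observations $y<y'$ a *lonely pair* if $1/2\le y'-y\le1$ and the other observations satisfy $\sum_je^{-|Y_j-y|}\le\eta$. We claim that, for a small absolute constant $\eta$, their estimates differ by at most $1/4$. Put $D=\frac12\log(1/\eta)$.

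*Nearby support is concentrated.* For $|t-y|\le D$, the other observations contribute at most $2\sqrt\eta$ to (12). Let $P(t)$ be the pair's contribution. Then $P\le1$ and $(\log P)''\le-3/4$ everywhere, while $P\ge1-2\sqrt\eta$ at support points in this range. Evaluating $P$ at the midpoint of two such points shows that they are within $C\eta^{1/4}$ of each other.

*Distant support is negligible.* Let $A$ be a unit interval containing a support point $t$, and write $x=Y_i-t$. The $i$th term of (12) is bounded both by $e^{-x^2/2}$ and by $e^{|x|+1/2}/\hat G(A)$. Taking the geometric mean bounds it by $C\hat G(A)^{-1/2}e^{-|x|}$. The terms sum to one, so

$$\hat G(A)\le C\Big(\sum_ie^{-|Y_i-t|}\Big)^2\le Ce^{2|t-y|}.$$

Together with $\hat\lambda(y),\hat\lambda(y')\ge\phi(0)$, this shows that both fitted posteriors give the region $|t-y|>D$ vanishing mass and vanishing first absolute moment about $y$, uniformly as $\eta\to0$. Both posterior means thus approach the same nearby support point, which proves the claim.

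Consequently $\delta$ moves at least one member of each lonely pair by $1/8$ or more. For small $\eta$, lonely pairs are disjoint.

The infinite configuration of observations is Poisson. Its lonely pairs have intensity

$$\tfrac12\iota^2P\Big(\sum_{x\in\Xi}e^{-|x|}\le\eta\Big)>0.$$

On the event $F_T$ of Appendix B, those lying in $(\ell,T-\ell)$ are also lonely pairs of the finite sample. By uniform integrability, their expected number is at least a positive multiple of $T$ for large $T$. Hence $\liminf E\|\delta-Y\|^2/T>0$. □
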